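# The Bit Complexity of Decentralized Nonconvex Optimization under Heavy-Tailed Noise on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Local updates reduce the number of communication rounds, but rounds do not measure how much a network must transmit. We study the total number of bits needed to find an $\varepsilon$-stationary point of an average of $n$ heterogeneous $L$-smooth functions on $\mathbb R^d$, with initial gap $\Delta$ and gradient noise that has only a bounded $p$-th moment, $p\in(1,2]$. On every connected undirected graph $G$, and in every dimension above a polylogarithmic threshold, we prove that this number is

$$\widetilde\Theta\Big(d\big(n+\Gamma(G)\,L\Delta/\varepsilon^2\big)\Big).$$

Here $\Gamma(G)$ is an explicit separation parameter, of order $n$ on rings and $\sqrt n$ on square grids and expanders. Our method draws one sample per local update. For a fixed network it uses $O(\varepsilon^{-2})$ rounds and $O(\varepsilon^{-(3p-2)/(p-1)})$ samples. The lower bound applies to arbitrary randomized protocols, even if each agent knows its own objective exactly.

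## 1 Introduction

In decentralized learning, agents with different data minimize a common objective by exchanging messages along a graph. Heavy-tailed noise makes accurate gradients expensive, so it is natural to draw many samples between exchanges. Anonymous (2026) does this with a fixed batch per local update. The resulting method, CRAFT, reaches expected gradient norm $\varepsilon$ with $O(\varepsilon^{-(3p-2)/(p-1)})$ samples per agent and $O(\varepsilon^{-(5p-4)/(2p-2)})$ rounds. The second exponent is at least three. With growing batches, DNSGD needs $\widetilde O(\varepsilon^{-2})$ rounds (Wang et al., 2026).

Both methods send real vectors over every link in every round. Contacting a sample of the agents is cheaper, but the saving depends on where those agents lie. We therefore ask: *how many bits does a given network need, and can this number be reached under heavy-tailed noise with a fixed batch per local update?*

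**Contributions.** We answer both questions up to logarithmic factors.

1. **Sampling on a network.** We introduce $\Gamma(G)$ and show that an average of unit vectors can be estimated to accuracy $1/h$ using $\widetilde O(h\Gamma(G))$ links (Theorem 1).
2. **Convergence with single-sample local updates.** Under the assumptions of CRAFT, our method SPRIG keeps its sample order, lowers its round exponent to two, and sends $\widetilde O(d(n+\Gamma(G)L\Delta/\varepsilon^2))$ bits (Theorem 2).
3. **A matching lower bound on every undirected graph.** No protocol improves this bit count by more than logarithmic factors (Theorem 3 and Corollary 1).

**Related work.** The heavy-tailed sample exponent is optimal (Liu & Zhou, 2025). It has been attained over networks, in some cases up to logarithms, by Yu et al. (2026), Wang et al. (2026), and Armacki et al. (2026). Our round and sample exponents are therefore known. The new result is the characterization of total communication.

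The closest work on topology is Tyurin (2026), who characterizes running time under bandwidth constraints. His lower bounds, like the compression bounds of Huang et al. (2022), concern zero-respecting methods with specified compressors. Unrestricted bit lower bounds are known for minimizing function values (Alistarh & Korhonen, 2020) and for discrete local search (Babichenko et al., 2019). On a star, the factor $\sqrt n$ corresponds to the finite-sum rate of SPIDER (Fang et al., 2018). Our dyadic estimator is of the kind used by Arora et al. (2023). Other borrowed techniques are credited where they appear.

## 2 Problem Setting

There are $n\ge2$ agents, a common initial point $x_0$, and a global objective $f=n^{-1}\sum_i f_i$ on $\mathbb R^d$.

### 2.1 Assumptions

**Assumption 1 (Smoothness and initial gap).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2 (Heavy-tailed oracle).** Given the history $\mathcal F$ before a query, a sample $g$ drawn by agent $i$ at an $\mathcal F$-measurable point $x$ satisfies
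$$\mathbb E[g\mid\mathcal F]=\nabla f_i(x),\qquad \mathbb E[\|g-\nabla f_i(x)\|^p\mid\mathcal F]\le\sigma^p .$$

**Assumption 3 (Connectivity).** The communication graph $G$ is strongly connected.

The mixing assumption of CRAFT implies Assumption 3. We do not bound heterogeneity, and simultaneous samples at different agents may be dependent.

Let $\operatorname{dist}(i,j)$ be the larger of the two directed distances between $i$ and $j$. This is a metric; let $D$ be its diameter. Write
$$\mathcal T:=L\Delta/\varepsilon^2\ge1,\qquad \ell:=\lceil\log_2n\rceil+1 .$$
The letters $c,C$ denote positive universal constants. Tildes hide powers of $\log(nd\mathcal T)$.

### 2.2 Communication cost

Agents know $G$ and the problem parameters, and they can draw shared random bits. A protocol runs for an arbitrary number of rounds fixed in advance. Each message belongs to a prefix-free code determined by the round, the shared randomness, and the earlier traffic between its two endpoints. The code may consist of the empty word alone, so an idle link costs nothing and conveys nothing. The *cost* is the expected total length of all messages on all links.

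## 3 Mean Estimation on a Network

**Definition 1.** The parameter $\Gamma=\Gamma(G)$ is the maximum of
$$\frac{r\,s\,k^{3/2}}{n}$$
over all families of $k\ge2$ disjoint sets of agents, each of size at least $s$, whose pairwise distances are at least $r$.

Singletons give $\Gamma\ge\sqrt n$. Suppose $G$ is undirected, and choose one agent in each set. The balls of radius $\lceil r/2\rceil-1$ around these agents are disjoint, and each contains at least $r/2$ agents. Hence
$$rk\le2n,\qquad rsk^{3/2}/n\le r\sqrt k\le\sqrt{2nD}. \tag{1}$$
Three examples follow.

- On paths and rings, two distant arcs give $\Gamma=\Theta(n)$.
- If balls of radius $a\le D$ contain $\Omega(a^2)$ agents, then $kr^2=O(n)$ and $\Gamma=\Theta(\sqrt n)$. This covers square grids, hypercubes, expanders, and stars.
- On a spider with equal legs, the outer halves of the legs give $\Gamma=\Theta(\sqrt{nD})$.

**Theorem 1 (Sampling with few links).** *There is an agent $o$, called the hub, with the following property. For every $h\ge1$ there are probabilities $q_i^{(h)}\in(0,1]$ such that*
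$$\frac1{n^2}\sum_i\Big(\frac1{q_i^{(h)}}-1\Big)\le\frac1{h^2}. \tag{2}$$
*If $S$ includes each agent $i$ independently with probability $q_i^{(h)}$, then $S$ can be joined to and from $o$ by paths of length $O(\ell D)$ whose union has $O(\ell^7h\Gamma)$ links in expectation.*

For vectors $v_i$ of norm at most one, (2) bounds the variance of the unbiased estimate $\sum_{i\in S}v_i/(nq_i^{(h)})$ of their mean. The proof is in Appendix A.

## 4 SPRIG: Sampled Paths and Recursive Increments of Gradients

Let $N:=2^{\ell-1}$ and
$$\tau:=\frac{\varepsilon}{122\ell},\qquad \eta:=\frac\tau L,\qquad T:=\Big\lceil\frac{4\Delta}{\eta\varepsilon}\Big\rceil,\qquad H:=\Big(\frac\sigma\tau\Big)^{p/(p-1)} .$$
Let $[\cdot]$ denote rounding to the nearest point of $\gamma\mathbb Z^d$, where $\gamma:=\tau/(n\sqrt d)$. Put $x_{-1}:=x_0$.

**Local updates.** In a call $\mathrm{Local}_i(t)$, agent $i$ moves its model from $x_{t-1}$ to $x_t$ in $H_i$ equal steps. It draws one fresh sample after each step and returns their mean. By default, $H_i=1+\lfloor H\rfloor$.

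**Algorithm 1 (SPRIG).** For $t=0,\dots,T-1$:

1. *If $N$ divides $t$*, the hub broadcasts $x_{t-1}$ and $x_t$. Every agent sets $\omega_i=1/n$ and $m_{i,t}=[\omega_i\,\mathrm{Local}_i(t)]$. For $t>0$, the hub forms
$$y_t=y_{t-N}+\sum_i(m_{i,t}-m_{i,t-N}).$$
2. *Otherwise*, let $h$ be the largest power of two dividing $t$. Draw $S$ as in Theorem 1 using fresh shared randomness, and set $\omega_i=1/(nq_i^{(h)})$. The hub sends $x_{t-h-1},x_{t-h},x_{t-1},x_t$ to $S$ and forms
$$y_t=y_{t-h}+\sum_{i\in S}\big[\omega_i(\mathrm{Local}_i(t)-\mathrm{Local}_i(t-h))\big].$$
3. The hub obtains $e_t$ by rounding each coordinate of $y_t/\|y_t\|$ toward zero to a multiple of $1/(2\sqrt d)$, with $e_t=0$ if $y_t=0$. It sets $x_{t+1}=x_t-\eta e_t$.

Finally, the hub broadcasts $\widehat x$, drawn uniformly from $x_0,\dots,x_{T-1}$.

**Initialization.** The vectors $m_{i,0}$ can be arbitrarily large, so we use modular arithmetic, as in Lu & De Sa (2020). Let $\Theta$ be the least multiple of $\gamma$ that is at least $2\sqrt{2L\Delta}$. Define $y_0$ as $\sum_im_{i,0}$, reduced coordinatewise modulo $2\Theta$ into $[-\Theta,\Theta)$.

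**Messages.** Sums are accumulated exactly along a shortest-path tree within the links in use. Models are sent as offsets from the latest model that all agents know. Every message is thus an integer vector, which we encode coordinatewise with an Elias code.

## 5 Convergence and Communication Complexity

**Theorem 2 (Upper bound).** *Under Assumptions 1–3, all agents output the same point $\widehat x$, and $\mathbb E\|\nabla f(\widehat x)\|\le\varepsilon$. SPRIG uses $O(\ell^2D\mathcal T)$ rounds and $O(\ell\mathcal T(1+H))$ single-sample local updates per agent. Its cost is*
$$O\big(\ell^{10}d\,\Gamma\,\mathcal T+nd\log(nd\mathcal T)\big).$$
*If simultaneous samples are conditionally independent, one may take $H_i=1+\lfloor\omega_iH\rfloor$. The accuracy, round, and cost bounds are unchanged, and the whole network draws $O(\ell\mathcal TH+\ell^9\Gamma\mathcal T+n)$ samples in expectation.*

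**Theorem 3 (Lower bound).** *Let $G$ be connected and undirected, $\mathcal T\ge5$, and $d\ge C\log^2(n\mathcal T)$. Suppose that, on every instance satisfying Assumption 1, a protocol returns $\widehat x$ with $\|\nabla f(\widehat x)\|\le\varepsilon$ with probability at least $2/3$. The output may be at a single agent, either fixed or chosen by shared randomness. Even if every agent knows its own objective exactly, the cost on some instance is at least*
$$c\,d\Big(n+\frac{\Gamma\,\mathcal T}{\log^{20}(nd\mathcal T)}\Big).$$

The proofs are in Appendix B and Appendices C–E, respectively. An exact oracle satisfies Assumption 2. Markov's inequality, with Theorem 3 applied at accuracy $3\varepsilon$, therefore gives the following.

**Corollary 1 (Bit complexity of every network).** *Let $G$ be connected and undirected, $\mathcal T\ge45$, and $d\ge C\log^2(n\mathcal T)$. For every $p\in(1,2]$ and $\sigma\ge0$, the minimax cost of achieving $\mathbb E\|\nabla f(\widehat x)\|\le\varepsilon$ is $\widetilde\Theta(d(n+\Gamma(G)\mathcal T))$.*

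Table 1: Total traffic divided by $d$, omitting logarithms and initialization, with $L,\Delta$ fixed. The first two rows count real numbers and the last two count bits.

| Method | Ring | Square grid | Bounded-degree expander |
|---|---|---|---|
| DNSGD | $n^2\varepsilon^{-2}$ | $n^{3/2}\varepsilon^{-2}$ | $n\varepsilon^{-2}$ |
| Full aggregation on a spanning tree | $n\varepsilon^{-2}$ | $n\varepsilon^{-2}$ | $n\varepsilon^{-2}$ |
| SPRIG | $n\varepsilon^{-2}$ | $\sqrt n\,\varepsilon^{-2}$ | $\sqrt n\,\varepsilon^{-2}$ |
| Lower bound | $n\varepsilon^{-2}$ | $\sqrt n\,\varepsilon^{-2}$ | $\sqrt n\,\varepsilon^{-2}$ |

**Comparison with related guarantees.** With all other parameters fixed, Theorem 2 loses no logarithm in $\varepsilon$. It replaces the $O(\varepsilon^{-(5p-4)/(2p-2)})$ real-vector exchanges of CRAFT by $O(\varepsilon^{-2})$ rounds and bits, at the same sample order. Under independence, the noise term in its total sample count matches the lower bound of Liu & Zhou (2025) up to powers of $\log n$.

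## 6 Discussion and Conclusion

The required traffic is governed by large, mutually distant groups of agents. Heavy tails change the number of samples but not the order of communication. In particular, a square grid is as economical as a complete graph, up to logarithms.

We have not optimized the logarithmic factors, and the lower bound does not cover directed graphs. SPRIG needs a known graph, routing, and shared randomness, which gossip methods avoid. Its local updates follow directions supplied by the hub. Its guarantee concerns the expected gradient norm, whereas CRAFT also has a mean-square guarantee.

## A Sampling with Few Links

We use standard ball carving (Linial & Saks, 1993). Write $\mathcal B(v,r)$ for a closed ball.

**Lemma 1.** *For $r\ge1$, any set of agents can be partitioned into clusters, each within distance $r\ell$ of a center. The clusters can be colored with at most $\ell$ colors so that clusters of one color are at distance at least $r$. The first color covers at least half of the set.*

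*Proof.* To form a color, let $U$ be the uncolored agents. Pick $v\in U$ and the least integer $a\ge0$ with
$$|U\cap\mathcal B(v,(a+1)r)|\le2|U\cap\mathcal B(v,ar)|.$$
Then $a\le\log_2n$. Make $U\cap\mathcal B(v,ar)$ a cluster, remove the larger ball from $U$, and repeat until $U$ is empty. Each color covers at least half of the previously uncolored agents. ∎

**Proof of Theorem 1.**

*Step 1: the hub.* Let $R\ge0$ be the least integer for which some ball $\mathcal B(o,R)$ contains at least $n/4$ agents. We claim that $R\le4\ell\Gamma$.

This is clear if $r':=\lfloor(R-1)/\ell\rfloor<1$. Otherwise, apply Lemma 1 to all agents at scale $r'$. Every cluster has fewer than $n/4$ agents, so the clusters of the first color can be divided into two groups of at least $n/8$ agents each. Definition 1 gives $r'\le3\Gamma$, and the claim follows.

Put $V_r:=\{i:\operatorname{dist}(i,o)\ge r\}$. Then
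$$r|V_r|/n\le8\ell\Gamma. \tag{3}$$
For $r\le2R$, this follows from the claim. For $r>2R$, apply Definition 1 to $V_r$ and $\mathcal B(o,R)$. These sets are at distance at least $r/2$, and both have at least $|V_r|/4$ agents.

*Step 2: clusters at all scales.* For $r=2,4,\dots\le D$, partition $V_r$ by Lemma 1. For $r=1$, partition $V_1$ into singletons of one color. For a cluster $A$, let $r_A$ be its scale and let $w_A:=|A|/n$. Define
$$\Psi:=\Big(\sum_A(r_Aw_A)^{2/3}\Big)^{3/2}.$$
Group the clusters by scale, color, and size range $[s,2s)$, where $s$ is a power of two. There are at most $\ell^3$ groups. A group of $k\ge2$ clusters contributes at most $k(2rs/n)^{2/3}\le(2\Gamma)^{2/3}$ to the sum. A group with one cluster is covered by (3). Thus $\Psi\le8\ell^{11/2}\Gamma$.

*Step 3: the probabilities.* Put $\pi_A:=w_A\sqrt{h^3\Psi/r_A}$, and call $A$ *light* if $\pi_A<1$. Let $q_i^{(h)}$ be the minimum of $1$ and of $\pi_A/|A|$ over the light clusters containing $i$. Then $S$ meets $A$ with probability at most $\min\{1,\pi_A\}$, and
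$$\sum_Ar_A\min\{1,\pi_A\}\le\sum_Ar_A\pi_A^{2/3}=h\Psi. \tag{4}$$
The left side of (2) is at most
$$\sum_{A\text{ light}}\frac{w_A^2}{\pi_A}=\frac1{h^3\Psi}\sum_{A\text{ light}}r_A\pi_A\le h^{-2}.$$

*Step 4: the paths.* For each cluster $A$ meeting $S$, choose $v\in A\cap S$. Join the center of $A$, in both directions, to the center of the cluster of $v$ at scale $2r_A$. If $v\notin V_{2r_A}$, join it to $o$ instead. Each path has length at most $3\ell r_A$.

Starting from singletons, these paths connect $S$ to $o$ within distance $6\ell D$. By (4), their expected total length is at most $6\ell h\Psi$. ∎

## B Convergence and Resource Bounds

We use the vector von Bahr–Esseen inequality (see Hübler et al., 2025): martingale differences in $\mathbb R^d$ satisfy $\mathbb E\|\sum_j\xi_j\|^p\le2\sum_j\mathbb E\|\xi_j\|^p$ for $p\in[1,2]$.

**Proof of Theorem 2.** Write $g_t:=\nabla f(x_t)$. The rounding of the direction gives $\|e_t\|\le1$ and $\langle y_t,e_t\rangle\ge\|y_t\|/2$.

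*Step 1: local estimates.* A call $\mathrm{Local}_i(t)$ returns the sum of $\nabla f_i(x_t)$, a drift of norm at most $L\eta=\tau$, and an averaged noise $\bar\xi_i$. In a full step, let $S$ consist of all agents. In both kinds of step, $\mathbb E\sum_{i\in S}\omega_i=1$. Moreover,
$$\mathbb E\Big\|\sum_{i\in S}\omega_i\bar\xi_i\Big\|\le2\tau. \tag{5}$$
For the default $H_i$, this follows from $\mathbb E[\|\bar\xi_i\|\mid S]\le2\sigma H_i^{-(p-1)/p}\le2\tau$. Under conditional independence, all sample errors form one martingale-difference sequence. With the second choice of $H_i$, the $p$-th moment of the sum is then at most
$$2\sigma^p\,\mathbb E\sum_{i\in S}\omega_i^pH_i^{1-p}\le2\tau^p\,\mathbb E\sum_{i\in S}\omega_i=2\tau^p .$$

*Step 2: full steps.* Put $\widetilde y_t:=\sum_im_{i,t}$. Rounding contributes at most $\tau/2$ in total, so $\mathbb E\|\widetilde y_t-g_t\|\le4\tau$.

Smoothness gives $\|g_0\|\le\sqrt{2L\Delta}\le\Theta/2$. If modular reduction changes a coordinate, its error was at least $\Theta/2$ and becomes at most $3\Theta/2$. Hence $\|y_0-g_0\|\le3\|\widetilde y_0-g_0\|$. At full steps, $y_t=y_0+\widetilde y_t-\widetilde y_0$, and therefore $\mathbb E\|y_t-g_t\|\le20\tau$.

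*Step 3: sampled steps.* We have $\|\nabla f_i(x_t)-\nabla f_i(x_{t-h})\|\le h\tau$. By (2), sampling contributes an expected error of at most $\tau$ to the estimate of $g_t-g_{t-h}$. Drift, noise, and rounding contribute at most $2\tau$, $4\tau$, and $\tau/2$.

Each $t$ is reached from a full step through at most $\ell-1$ increments. Thus $\mathbb E\|y_t-g_t\|\le20\ell\tau$ for all $t$.

*Step 4: descent.* Smoothness yields
$$f(x_{t+1})\le f(x_t)-\tfrac\eta2\|g_t\|+\tfrac{3\eta}2\|y_t-g_t\|+\tfrac{\eta\tau}2 .$$
Summing gives $\mathbb E\|\nabla f(\widehat x)\|\le2\Delta/(\eta T)+61\ell\tau\le\varepsilon$.

*Step 5: resources.* An integer vector $z$ takes $O(d\log(2+\|z\|/\sqrt d))$ bits. Inequality (2) implies $\omega_i\le2n$. Consequently, conditional on $S$, every partial sum sent at a step $t>0$ has expected norm $n^{O(1)}\tau$. Its expected length is $O(d\ell)$ by Jensen's inequality. Model offsets have norm $O(n\eta)$ and lie on a grid of spacing $\eta/(2\sqrt d)$, so they also take $O(d\ell)$ bits.

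Each of the fewer than $\ell$ values of $h$ occurs at most $T/h$ times. By Theorem 1, sampled steps use $O(\ell^8\Gamma T)$ links in expectation, counted with multiplicity. Full steps with $t>0$ use $O(nT/N)=O(T)$ links. Initialization and the final broadcast cost $O(nd\log(nd\mathcal T))$ bits. Since $T=O(\ell\mathcal T)$, the cost bound follows.

Each step takes $O(\ell D)$ rounds and at most $2H_i$ samples at agent $i$. With the second choice of $H_i$, it takes at most $2H+2\mathbb E|S|$ samples in expectation. Finally, $|S|$ is at most one plus the number of links used. ∎

## C A Hidden-Line Problem

Let $k\ge2$, $J\ge1$, and $M=2^K$ with $K\ge1$. Let $b$ exceed a large universal constant and satisfy $2^b\ge CkJM$. Identify the field $\mathbb F$ of size $2^b$ with $\{\pm1\}^b$. Divide $k$ players into teams $\mathsf A$ and $\mathsf B$, each of size at least $k/3$, with player 1 in $\mathsf A$.

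The input consists of $J$ independent copies of the following experiment. Draw independent uniform *increments* $\theta_1,\dots,\theta_M\in\mathbb F$. The *cells* are the pairs $(t,j)\in\{0,\dots,M\}\times\mathbb F$, and the *line* consists of the cells $v_t=(t,\theta_1+\dots+\theta_t)$. Given the increments, all labels and hints below are independent.

**Labels.** Each cell $v$ has labels $\alpha_v,\beta_v\in\{0,1,2\}$, known to $\mathsf A$ and $\mathsf B$, respectively. They form a uniform equal pair on the line and a uniform unequal pair off it.

**Hints.** Each increment has a word $w_t\in\{\pm1\}^m$ with $m\le2b$. Team $\mathsf B$ knows a decoder with $\mathrm{dec}_t(w_t)=\theta_t$, and player $i$ holds a share $\zeta_{i,t}\in\mathbb R^m$.

- If $k\ge100b^{10}$, let $w_t=\theta_t$, with the identity decoder, and put $\rho=b^4/\sqrt k$. Player $i$ receives independent signs with mean vector $\rho w_t$. Its share is this sign vector divided by $k\rho$.
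- Otherwise, draw $x,y\in\mathbb F^2$ uniformly subject to $g(x,y):=x_1y_1+x_2+y_2=\theta_t$. Set $w_t=\zeta_{1,t}=x$ and $\mathrm{dec}_t=g(\cdot,y)$. All other shares are zero.

In both cases $\|\zeta_{i,t}\|_\infty\le10b^5/\sqrt k$. By Hoeffding's inequality, with probability at least $1-2JMbe^{-b^2/2}\ge0.99$,
$$\Big\|\sum_i\zeta_{i,t}-w_t\Big\|_\infty\le b^{-3}\quad\text{for every $t$ in every copy.} \tag{6}$$

**Lemma 2.** *Suppose a deterministic blackboard protocol writes at most $Z$ bits, and its transcript names the endpoint $v_M$ of a uniformly chosen copy with probability at least $1/3$. Then $Z\ge c\,kJM/b^{10}$.*

Weakly biased shares are a standard device (Woodruff & Zhang, 2012; Braverman et al., 2016). Step 2 below follows the method of Bar-Yossef et al. (2004). Step 3 uses the random self-reduction of equality described by Göös & Pitassi (2014).

*Proof.* Suppose $Z<c\,kJM/b^{10}$, and let $\Pi$ be the transcript. Index the $JM$ increments by $e$. We first show that, for an average $e$, replacing hint $e$ by a hint for an independent uniform increment barely changes the law of $\Pi$. In Steps 1 and 2, condition on all increments and labels.

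*Step 1: many players.* Fix $e$ and a replacement value. Let $R_i$ be the likelihood ratio of the new law of $\zeta_{i,e}$ to the old one. Since $\rho b\le0.1$, we have $|R_i-1|\le3\rho b\le0.3$.

The inputs producing a given transcript form a product set across players. The likelihood ratio of the transcript is therefore $\prod_i(1+\epsilon_i)$, where $\epsilon_i:=\mathbb E[R_i\mid\Pi]-1$ has mean zero. The inequality $-\log(1+u)\le-u+u^2$ for $|u|\le0.3$, followed by Pinsker's inequality, gives
$$\mathrm{KL}(\text{old}\,\|\,\text{new})\le\sum_i\mathbb E\epsilon_i^2\le18\rho^2b^2\sum_iI(\zeta_{i,e};\Pi).$$
The shares are independent, so $\sum_{i,e}I(\zeta_{i,e};\Pi)\le Z$. The average divergence is at most $18b^{10}Z/(kJM)\le18c$.

*Step 2: few players.* Let $W_e$ record a fair coin and, according to that coin, either $x_e$ or $y_e$. Conditional independence gives $\sum_eI(x_e,y_e;\Pi\mid W)\le Z$.

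Fix $e$ and $W_{-e}$, and let $P_{xy}$ be the law of $\Pi$ when hint $e$ is $(x,y)$. Every other hint has one side fixed, so $P_{xy}(\pi)$ factors as $p_x(\pi)q_y(\pi)$. The Hellinger distance $\mathsf h$ therefore satisfies
$$\mathsf h(P_{xy},P_{x'y'})=\mathsf h(P_{x'y},P_{xy'})\le\mathsf h(P_{x'y},P_{xy})+\mathsf h(P_{xy},P_{xy'}).$$
Independently resample $x'$ given $y$ and $y'$ given $x$. Compare $P_{xy}$ and $P_{x'y}$ with their conditional mean given $y$, and use $\mathsf h^2\le\mathrm{KL}$. This gives $\mathbb E\,\mathsf h^2(P_{xy},P_{x'y})\le4I(x;\Pi\mid y,W_{-e})$, and the symmetric bound holds for $y'$. Thus
$$\mathbb E\,\mathsf h^2(P_{xy},P_{x'y'})\le16\,I(x_e,y_e;\Pi\mid W).$$
The average of the right side over $e$ is at most $1600c$.

The five variables $x_1',y_1',x_2',x_1'-x_1,y_1'-y_1$ are independent and uniform, and
$$g(x',y')=\theta_e+(x_1'-x_1)(y_1'-y_1).$$
So $(x',y')$ is within total variation $2^{-b}$ of a hint for an independent uniform increment.

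*Step 3: labels alone do not help.* For small $c$, the average change in total variation is at most $1/6$ in either case. Hence there are a copy and an index $t$ for which the protocol finds the endpoint with probability at least $1/6$ even after hint $t$ is replaced. All hints are then independent of $\theta_t$.

We use the following theorem of Razborov (1992). If Alice and Bob hold $X,Y\subseteq\mathbb F$ with $|X\cap Y|\le1$, deciding whether the sets intersect requires $\Omega(2^b)$ bits, even with shared randomness and bounded error.

Given such sets, Alice and Bob translate both by a shared uniform element. They publicly sample the other copies, all increments except $\theta_t$, and all hints. The lines corresponding to different values of $\theta_t$ agree before layer $t$ and are disjoint from that layer onward. Alice selects their common part and the lines with $\theta_t\in X$. Bob does the same for $Y$.

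For each cell, they draw a shared uniform permutation $\pi$ of $\{0,1,2\}$. Each labels the cell $\pi(0)$ if they selected it. Otherwise, Alice uses $\pi(1)$ and Bob uses $\pi(2)$. They then simulate teams $\mathsf A$ and $\mathsf B$.

If the sets intersect, the input has exactly the modified distribution, with $\theta_t$ equal to the common element. A correct endpoint reveals this element, which two further bits verify. Constantly many repetitions decide disjointness. Thus $Z+2=\Omega(2^b)$, contradicting $2^b\ge CkJM$. ∎

## D A Smooth Function for the Hidden Line

We now encode one copy as an objective. The recursion uses checkpoints, in the spirit of Bennett (1989) and Hubáček & Yogev (2017). Letting an auxiliary variable copy one party's data follows Babichenko et al. (2019).

### D.1 Construction

For a finite set $\mathcal V$, there are unit vectors $c_v$, $v\in\mathcal V$, at pairwise distance at least one in any dimension $d'\ge16\ln|\mathcal V|$. Indeed, two independent normalized sign vectors have inner product above $1/2$ with probability at most $e^{-d'/8}$. Fix such vectors for the cells, with $d'=O(b)$.

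Fix smooth, nonnegative, nonincreasing functions on $[0,\infty)$, constant near zero, as follows.

| Function | Requirement | Zero on |
|---|---|---|
| $\psi$ | $\psi=1$ on $[0,0.1]$ | $[0.2,\infty)$ |
| $\varphi$ | $\varphi\le1$, and $\varphi'=-1$ on $[0.1,0.2]$ | $[0.3,\infty)$ |
| $\chi$ | $\chi=1$ on $[0,0.3]$ | $[0.4,\infty)$ |
| $\varsigma$ | $\varsigma\le5$, and $\varsigma'=-1$ on $[0.1,4]$ | $[5,\infty)$ |

**Slots.** Slot $a\in\{0,\dots,2K\}$ has scale $\Lambda_a=(3/2)^{\lceil a/2\rceil}$, an address $u_a\in\mathbb R^{d'}$, and a register $z_a$. Write $\hat u_a=u_a/\Lambda_a$ and $\hat z_a=z_a/\Lambda_a$.

For $a\ge1$, let $\mathrm{rec}_a(v)\in\{\pm1\}^2$ encode $\alpha_v$. For $v=(t,j)$, let $\mathrm{rec}_0(v)$ consist of that encoding and $w_{t+1}$, where $w_{M+1}$ is a fixed word. Each register has the length of its records. The total dimension is $O(b^2)$.

For a sign vector $\mathsf r$ of the appropriate length, $\mathrm{read}_a(v,\mathsf r)$ is undefined unless the label part of $\mathsf r$ encodes $\beta_v$. When it does, the value is $v$ for $a\ge1$. For $a=0$ and $t<M$, it is $(t+1,j+\mathrm{dec}_{t+1}(w))$, where $w$ is the word part of $\mathsf r$. Define
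$$\Omega_a^v:=\sum_{(v',\mathsf r):\,\mathrm{read}_a(v',\mathsf r)=v}\psi(\|\hat u_a-c_{v'}\|)\prod_\iota\psi(|\hat z_{a,\iota}-\mathsf r_\iota|),\qquad S_a^v:=\Lambda_a\,\varsigma(\|\hat u_a-c_v\|).$$
Define $\widetilde\Omega_a^v$ in the same way as $\Omega_a^v$, with $\varphi$ in place of the first $\psi$. Terms with different $(v',\mathsf r)$ have separated supports.

**Recursion.** Put $P_0^v:=S_0^v$ and $R_0:=5$. Given $\nu$, write $\Lambda=(3/2)^{\nu+1}$, and set $U_\nu:=R_\nu+5\Lambda$ and $R_{\nu+1}:=2U_\nu+\Lambda$. For $v$ in layer $t$, let $v'$ range over layer $t+2^\nu$. Whenever the layers involved exist, define
$$Q_{\nu,a}^v:=P_\nu^v+\sum_{v'}\Omega_{2\nu}^{v'}S_a^{v'},\qquad a\in\{2\nu+1,2\nu+2\},$$
$$P_{\nu+1}^v:=\Big(1-\sum_{v'}\Omega_{2\nu+1}^{v'}\Big)Q_{\nu,2\nu+1}^v+\sum_{v'}\Big(\Omega_{2\nu+1}^{v'}\big(U_\nu+Q_{\nu,2\nu+2}^{v'}\big)+\Lambda\widetilde\Omega_{2\nu+1}^{v'}\Big). \tag{7}$$
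The function $P_\nu^v$ involves only slots $0,\dots,2\nu$. Informally, ascending it follows the line for $2^\nu$ steps and stores the result in slot $2\nu$. Let $P:=P_K^{v_0}$. It depends only on the labels and decoders of team $\mathsf B$.

**Lemma 3.** *We have $0\le P\le38M$ and $\|\nabla^2P\|\le L_1:=Cb$.*

*Proof.* By induction, $0\le P_\nu^v\le R_\nu$ and $0\le Q_{\nu,a}^v\le U_\nu$. Since $R_{\nu+1}=2R_\nu+11\Lambda$, we get $R_\nu\le38\cdot2^\nu$.

For $j\le2$, derivatives of order $j$ of $\Omega_a^v$ and $\widetilde\Omega_a^v$ have norm $O(b^{j/2}\Lambda_a^{-j})$. Those of $S_a^v$ have norm $O(\Lambda_a^{1-j})$. Near any point, each sum over $v'$ has at most one nonzero term, and (7) combines the two functions $Q$ with convex weights.

Let $G_\nu$ and $H_\nu$ be the suprema of the gradient and Hessian norms of the functions $P_\nu^v$. The product rule gives
$$G_{\nu+1}\le G_\nu+C\sqrt b\Big(1+\frac{2^\nu}\Lambda\Big),\qquad H_{\nu+1}\le H_\nu+C\Big(\frac{b+\sqrt b\,G_\nu}\Lambda+\frac{b2^\nu}{\Lambda^2}\Big).$$
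Thus $G_\nu=O(\sqrt b(4/3)^\nu)$, and $H_{\nu+1}-H_\nu\le Cb(8/9)^\nu$ is summable. ∎

Let $\mathsf e(s):=\sqrt{1+s^2}-1$, $\mu:=22(L_1+1)$, and $\mathrm{tab}_a(u):=\sum_v\chi(\|u-c_v\|)\,\mathrm{rec}_a(v)$. Define $F:=F_{\mathsf A}+F_{\mathsf B}$, where
$$F_{\mathsf A}:=\mu\sum_{a,\iota}\Lambda_a^2\,\mathsf e\big(\hat z_{a,\iota}-\mathrm{tab}_a(\hat u_a)_\iota\big),\qquad F_{\mathsf B}:=-P+\tfrac12\sum_a(\|u_a\|-2\Lambda_a)_+^2 .$$
The function $F_{\mathsf A}$ is separable across slots, and $|\mathsf e'|,|\mathsf e''|\le1$. Both summands are therefore $O(b^2)$-smooth. Also, $F(0)\le0$ and $F\ge-38M$.

### D.2 Stationary points

**Lemma 4.** *Let $\delta:=1/(3+2\sqrt b\,\|\chi'\|_\infty)$. At any point with $\|\nabla F\|\le\delta$, we have $\|\hat u_{2K}-c_{v_M}\|<0.1$.*

*Proof.* *Step 1: the registers are correct.* The derivative $\partial P/\partial z_{a,\iota}$ is $L_1$-Lipschitz and vanishes when $|\hat z_{a,\iota}|\ge2$. Its magnitude is thus at most $2L_1\Lambda_a$. If $|\hat z_{a,\iota}-\mathrm{tab}_a(\hat u_a)_\iota|\ge0.1$, the corresponding derivative of $F_{\mathsf A}$ has magnitude at least $\mu\Lambda_a/11$. This contradicts $\|\nabla F\|\le\delta$. Hence $\|\hat z_a-\mathrm{tab}_a(\hat u_a)\|_\infty<0.1$.

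If $\hat u_a$ is within $0.3$ of some $c_v$, the product over $\iota$ is locally one for $\mathsf r=\mathrm{rec}_a(v)$ and locally zero for all other records. If it is not, all $\Omega_a^v$ and $\widetilde\Omega_a^v$ vanish locally. In either case, near the point, these functions vanish for cells off the line, while
$$\Omega_a^{v_t}=\psi(r_{a,t}),\qquad\widetilde\Omega_a^{v_t}=\varphi(r_{a,t})\qquad(t\ge1).$$
Here $r_{a,t}:=\|\hat u_a-c_{v_t}\|$ for $a\ge1$, and $r_{0,t}:=\|u_0-c_{v_{t-1}}\|$.

In particular, $P$ is locally independent of the registers. Thus $\|\nabla_{z_a}F_{\mathsf A}\|\le\delta$, and the chain rule gives $\|\nabla_{u_a}F_{\mathsf A}\|\le2\sqrt b\,\|\chi'\|_\infty\delta$.

*Step 2: the addresses are bounded.* Suppose $\|\hat u_a\|>2$. Then $\nabla_{u_a}F_{\mathsf A}=0$, and $\nabla_{u_a}P$ is a nonnegative combination of the vectors $c_v-\hat u_a$. Each of these has negative inner product with $u_a$. The radial derivative of $F$ therefore gives $\|u_a\|-2\Lambda_a\le\delta$.

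Together with Step 1, this shows that every slot satisfies
$$\|\hat u_a\|\le3,\qquad r_{a,t}\le4,\qquad\|\nabla_{u_a}P\|<1 . \tag{8}$$

*Step 3: induction.* We prove the following claim for all $\kappa\ge0$ and $t+2^\nu\le M$. If the gradient of $P_\nu^{v_t}+\kappa\psi(r_{2\nu,t+2^\nu})$ has norm below one in each of $u_0,\dots,u_{2\nu}$, then $r_{2\nu,t+2^\nu}<0.1$.

For $\nu=0$, the function is $(\varsigma+\kappa\psi)(r_{0,t+1})$, whose slope is at most $-1$ on $[0.1,4]$.

For the inductive step, put $t'=t+2^\nu$, $t''=t'+2^\nu$, and $r=r_{2\nu+1,t'}$. Write $Q=Q_{\nu,2\nu+1}^{v_t}$ and $Q'=Q_{\nu,2\nu+2}^{v_{t'}}$. The function under consideration is
$$\Phi=(1-\psi(r))Q+\psi(r)(U_\nu+Q')+\Lambda\varphi(r)+\kappa\psi(r_{2\nu+2,t''}).$$
It depends on $u_{2\nu+1}$ only through $r$, with
$$\partial_r\Phi=\psi'(r)(U_\nu+Q'-Q)+(1-\psi(r))\,\psi(r_{2\nu,t'})\,\Lambda\varsigma'(r)+\Lambda\varphi'(r).$$
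All three terms are nonpositive, and the hypothesis requires $|\partial_r\Phi|<\Lambda$.

The third term excludes $r\in[0.1,0.2]$. If $r>0.2$, then $\Phi$ and $Q$ have the same gradients in slots $0,\dots,2\nu$. The inductive hypothesis, with $\kappa=S_{2\nu+1}^{v_{t'}}$, gives $r_{2\nu,t'}<0.1$. The second term then equals $-\Lambda$, which is also excluded.

Hence $r<0.1$, and $\Phi$ has the same gradients as $Q'$ in slots $0,\dots,2\nu$. The inductive hypothesis now gives $r_{2\nu,t''}<0.1$. As a function of $u_{2\nu+2}$, therefore, $\Phi$ is a constant plus $(\Lambda\varsigma+\kappa\psi)(r_{2\nu+2,t''})$. As in the base case, $r_{2\nu+2,t''}<0.1$.

By (8), the claim applies with $\nu=K$, $t=0$, and $\kappa=0$. ∎

### D.3 Dividing the function among the players

**Lemma 5.** *Each player $i$ can form from its own input an $(L_0/\sqrt k)$-smooth function $F_i$, where $L_0=Cb^7$, with the following property. Under (6), $\widetilde F:=\sum_iF_i$ satisfies $\widetilde F(0)-\inf\widetilde F\le39M$, and every point with $\|\nabla\widetilde F\|\le\delta/2$ satisfies the conclusion of Lemma 4.*

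*Proof.* Let $\chi_t(u_0)$ be the sum of $\chi(\|u_0-c_v\|)$ over layer $t-1$. These functions have separated supports, and every function of a single sign is affine in that sign. Therefore
$$F_{\mathsf A}=F_{\mathsf A}^0+\sum_{t,\iota}w_{t,\iota}\phi_{t,\iota},\qquad\phi_{t,\iota}:=\tfrac\mu2\big(\mathsf e(z_{0,\iota}-\chi_t)-\mathsf e(z_{0,\iota}+\chi_t)\big),$$
where $\iota$ ranges over word coordinates. The function $F_{\mathsf A}^0$ is the average of $F_{\mathsf A}$ over all words. It is $O(b^2)$-smooth and depends only on the labels of $\mathsf A$. Each $\phi_{t,\iota}$ and its first two derivatives are $O(b)$, and locally only one $t$ contributes.

Give player $i$ the function $\sum_{t,\iota}\zeta_{i,t,\iota}\phi_{t,\iota}$, plus $F_{\mathsf A}^0/|\mathsf A|$ or $F_{\mathsf B}/|\mathsf B|$ according to its team. The bound on the shares gives the stated smoothness.

The difference $\widetilde F-F$ vanishes at the origin. Under (6), its value and gradient are $O(1/b)$ everywhere, which is at most $\delta/2$ for large $b$. Both conclusions follow. ∎

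## E Proof of the Network Lower Bound

Assume $x_0=0$, and let $Z_*$ be the worst-case cost of the protocol in Theorem 3.

*Step 1: $Z_*\ge cnd$.* Choose $g$ uniformly among $\lfloor e^{d/16}\rfloor$ vectors of norm $3\varepsilon$ at pairwise distance at least $3\varepsilon$. Let $a_1,\dots,a_{n-1}$ be independent isotropic Gaussians of very large variance. Set
$$a_n=ng-\sum_{i<n}a_i,\qquad f_i(x)=\tfrac L2\|x\|^2-\langle a_i,x\rangle .$$
The initial gap is $9\varepsilon^2/(2L)\le\Delta$, and a successful output identifies $g$.

Fix the protocol's randomness and an agent $i$ other than the output agent. The output is determined by $(a_j)_{j\ne i}$ and the traffic at $i$. The information that $(a_j)_{j\ne i}$ carries about $g$ tends to zero as the variance grows. By Fano's inequality, the expected traffic at $i$ is at least $cd\Pr(\text{success})-2$. Sum over $i$, noting that each bit is counted at most twice, and average over the randomness.

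*Step 2: the instance.* Take sets $S_1,\dots,S_k$ of size exactly $s$ and pairwise distance at least $r$ that attain $\Gamma$. Put
$$b:=\lceil\log_2(Cnd\mathcal T)\rceil,\qquad L':=\frac{s\sqrt k\,L}{nL_0},\qquad M_*:=\frac{L'\delta^2\Delta}{624\,\varepsilon^2}=\Theta\Big(\frac{s\sqrt k\,\mathcal T}{n\,b^8}\Big).$$
If $M_*\le Cb^{11}$, then (1) gives $\Gamma\mathcal T=rk\cdot s\sqrt k\,\mathcal T/n=O(nb^{19})$, and Step 1 proves the theorem.

Otherwise, let $M$ be the largest power of two not exceeding $M_*$. The assumption on $d$ lets us place $J=\Theta(d/b^2)\ge1$ copies on disjoint coordinates. Since $kJM\le nd\mathcal T$, the requirement on $b$ in Appendix C holds.

Let $\mathbf F_i$ be the sum of the functions $F_i$ over the copies, and put $\vartheta:=4\varepsilon/(L'\delta\sqrt J)$. Give each agent in $S_i$ the $L$-smooth objective
$$x\mapsto\frac{L\sqrt k}{L_0}\,\vartheta^2\,\mathbf F_i(x/\vartheta),$$
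and give all other agents the zero function. Then $f(x)=L'\vartheta^2\sum_i\mathbf F_i(x/\vartheta)$. Under (6), its initial gap is at most $39JML'\vartheta^2\le\Delta$.

An $\varepsilon$-stationary point gives $\|\nabla\sum_i\mathbf F_i\|\le\delta\sqrt J/4$. At least three quarters of the copies then have gradient norm at most $\delta/2$. By Lemma 5, their endpoints can be read from the point.

*Step 3: from the network to a blackboard.* We average over cuts, as in Chattopadhyay et al. (2014). For each integer $0\le a<r/2$, the radius-$a$ neighborhoods of the sets $S_i$ are disjoint. A link leaving one of them has an endpoint at distance exactly $a$ from $\bigcup_iS_i$. Each link is therefore cut for at most two values of $a$. For some $a$, the expected traffic on cut links, conditional on (6), is at most $4Z_*/r$.

Make all randomness public. Player $i$ simulates the neighborhood of $S_i$ and writes every message leaving it on the blackboard. The remaining agents have known objectives, so every player can simulate them. Abort if the board would exceed $40Z_*/r$ bits. Otherwise, a player who knows the output writes the $J$ decoded endpoints, using $Jb$ bits.

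By Markov's inequality, a uniformly chosen copy is answered correctly with probability at least $0.99\,(2/3-1/10)\,(3/4)>1/3$. Fix the randomness so that this remains true. Lemma 2 gives
$$40Z_*/r+Jb\ge c\,kJM/b^{10}.$$
Because $M_*>Cb^{11}$, the term $Jb$ can be absorbed. Hence
$$Z_*\ge c\,\frac{rkJM}{b^{10}}\ge c\,\frac{d\,\Gamma\,\mathcal T}{b^{20}} .$$
Together with Step 1, this proves Theorem 3. ∎
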